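# BAYESIAN NETWORKS MAXIMISE ENTROPY: A PROOF BY COUNTING EXPONENTS

Claude

*Autonomous unpublished manuscript*

Suppose an agent knows a causal graph on finitely many finite-valued variables, together with the probability of each variable's values given its direct causes. The key proposition of [Williamson 2001] says that if she maximises entropy while respecting a principle of causal irrelevance, then her belief function is the one given by the corresponding Bayesian network. The original proof takes several pages of constrained optimisation.

In this paper I prove the proposition by counting the exponents in a product and applying the inequality $t\le e^{t-1}$. The argument yields existence and uniqueness of the maximiser together. It covers every acyclic graph and every specification, including those with zero probabilities, and it quotes no theorem about entropy, optimisation or graphical separation.

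I fix notation in §1. In §2 I describe the other routes to the result and identify the classical ideas that I borrow. The constraints are stated in §3.1 and the proof is in §3.2.

## 1 BAYESIAN NETWORKS

Let $V=\{C_1,\dots,C_N\}$ be a set of variables, each with a finite non-empty range. A *literal* assigns a value to one variable, and a *state* of a set of variables assigns a value to each of them. The empty set has a single state, the tautology.

A *Bayesian network* on $V$ has two components. One is a directed acyclic graph on $V$. The other is a collection of *specifiers* $a(c|d)\ge 0$, one for each literal $c$ of a variable and each state $d$ of that variable's parents, with $\sum_c a(c|d)=1$. The distribution which the network determines under the independence assumption is the product

$$p(s)=\prod_{i=1}^N a(c_i|d_i), \tag{1}$$

where $s$ is a state of $V$, and $c_i$ and $d_i$ are the assignments that $s$ makes to $C_i$ and to its parents.¹

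Call $U\subseteq V$ *ancestral* if it contains the parents of each of its members. The arrows and specifiers of the variables in such a set form a *subnetwork*, whose product (1) I write as $p_U$.

The *entropy* of a probability function $q$ on $V$ is

$$H(q)=-\sum_s q(s)\log q(s)=-\log\prod_s q(s)^{q(s)} .$$

As usual $0\log 0=0$ and $0^0=1$. With this convention the laws $(xy)^u=x^uy^u$ and $x^ux^v=x^{u+v}$ hold for all non-negative $x,y,u,v$.

> ¹ This is the 'direct method' of [Williamson 2001], footnote 4.

## 2 EARLIER ARGUMENTS

### 2.1 Optimisation

The proof in [Williamson 2001], §5.2, is an induction on the number of variables. It establishes strict concavity of entropy, changes to conditional-probability coordinates and decomposes entropy in those coordinates. It then forms a Lagrangian, invokes a rank condition, eliminates two families of multipliers, and treats zero specifiers separately. Of all this I keep only the induction.

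Lukasiewicz states essentially the same result for what he calls sequential maximum entropy, developing an idea of Hunter's. His paper and Williamson's later book both set the result within a general theory of the conditional independencies satisfied by entropy maximisers.² No such theory is needed below.

> ² See [Lukasiewicz 2000], Theorems 2.1 and 4.1, [Hunter 1989], and [Williamson 2005], Chapter 5. Lukasiewicz defers his proofs to a technical report which I have not seen, and I describe the book from memory, so I make no line-by-line comparison with these two.

### 2.2 Conditional Entropy

The shortest alternative that I know uses the chain rule for entropy together with

$$H(C_N\mid C_1,\dots,C_{N-1})\le H(C_N\mid \text{parents of }C_N),$$

where equality holds just when $C_N$ is independent of the other variables given its parents. But this inequality, with its equality condition, is the inductive step of the proposition in other notation, so quoting it leaves the work undone.

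Written out in full, this route defines conditional entropy and derives the chain rule. It proves the displayed inequality from Gibbs' or Jensen's inequality, with provision for conditions of probability zero. Finally it converts the resulting independence into the product (1). The proof below keeps the one basic inequality and omits the passage into and out of conditional quantities.

### 2.3 Expected Scores

A classical way to show that $p$ has more entropy than $q$ is to check that $\log p$ has the same expectation under both, and then to apply Gibbs' inequality.³ This is the pattern that I follow.

The closest application to networks that I know is [Dalkey 1992], whose equation (6) shows that the expectation of $\log p$ depends only on the joint distribution of each variable with its parents.⁴ Dalkey does not obtain maximum entropy, because in his setting the product need not itself have the prescribed joint distributions. The point to be added is that causal irrelevance, applied to a single childless variable, closes this gap for the whole network at once.

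I carry out the calculation with products, using the device from Pólya's proof of the arithmetic-geometric mean inequality.⁵ As a result there is no need to compare the supports of $p$ and $q$, or to take the logarithm of a specifier that might vanish.

> ³ See [Cover & Thomas 2006], Theorem 12.1.1, and the recent exposition [Strimmer 2026].
>
> ⁴ Calculations of this kind go back at least to [Lewis 1959]. One also appears, for a different purpose, in [Williamson 2001], §6.2.
>
> ⁵ See [Steele 2004], Chapter 2.

## 3 THE PRODUCT HAS MAXIMUM ENTROPY

### 3.1 The Constraints

The agent's knowledge constrains her belief function $q$ in two ways. First, it must fit the specifiers.

- **Specification:** $q(c\wedge d)=a(c|d)\,q(d)$ for every specifier $a(c|d)$.

This says that $q(c|d)=a(c|d)$ whenever $q(d)>0$.

Second, the principle of causal irrelevance says that when a network is extended by variables which are not causes of the old ones, beliefs about the old variables stay as they were. The new variables fail to be causes of the old just when the old variables form an ancestral set. So the principle reads as follows.

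- **Irrelevance:** for each ancestral $U\subsetneq V$, the restriction of $q$ to $U$ is the belief function adopted for the subnetwork on $U$.

The agent adopts the function of greatest entropy among those meeting both constraints, and she treats subnetworks by the same rule. The rule is thus recursive, and part of the task is to show that it always delivers exactly one function.

There is also a *sequential* version of the rule, in which at each stage irrelevance is imposed only for the set left by deleting one childless variable. This is the version used in Williamson's proof and in Lukasiewicz's definition. The proof below covers both versions.

### 3.2 Counting Exponents

**THE NETWORK DISTRIBUTION IS THE UNIQUE MAXIMISER**

*For any Bayesian network on finitely many finite-valued variables, the product $p$ in (1) is a probability function satisfying specification and irrelevance, and every other such function has strictly smaller entropy. The same holds for the sequential rule, whichever childless variables are deleted.*

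**Proof.** We check that $p$ meets the constraints, and then compare it directly with any rival. The argument is by induction on $N$. For $N=0$ there is only one probability function, and it is the empty product. For $N\ge1$ the induction hypothesis says that the function adopted on each ancestral $U\subsetneq V$ is $p_U$.

*The product meets the constraints.* Number the variables so that parents precede children. The last variable occurs in only one factor of (1), so summing over its values deletes that factor. Repeating this, we find that $p$ restricts to $p_U$ on each initial segment $U$, and that $p$ has total mass 1. Every ancestral set is an initial segment of some such numbering, so irrelevance holds. Comparing consecutive segments gives

$$p(c_1\wedge\dots\wedge c_i)=a(c_i|d_i)\,p(c_1\wedge\dots\wedge c_{i-1}).$$

Summing over the earlier variables which are not parents of $C_i$ gives specification.

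*Every rival has less entropy.* Let $q\neq p$ meet the constraints. For the sequential rule, number the deleted variable last. Since $C_N$ is not a parent, the parents of *every* variable lie in $\{C_1,\dots,C_{N-1}\}$, where $q$ and $p$ agree by irrelevance. So for every specifier,

$$q(c\wedge d)=a(c|d)\,q(d)=a(c|d)\,p(d)=p(c\wedge d). \tag{2}$$

Now substitute (1) into $\prod_s p(s)^{q(s)}$. The specifier $a(c|d)$ occurs once for each state $s$ consistent with $c\wedge d$, so its total exponent is $q(c\wedge d)$. In $\prod_s p(s)^{p(s)}$ its total exponent is likewise $p(c\wedge d)$. By (2) the two products are equal.

Next, for all $x,y\ge0$,

$$x^y\le y^y e^{x-y},\qquad\text{with equality only if }x=y. \tag{3}$$

For $y=0$ this reads $1\le e^x$. For $y>0$, put $t=x/y$ in $t\le e^{t-1}$, which is strict unless $t=1$, and raise both sides to the power $y$.

Multiply the instances of (3) with $x=p(s)$ and $y=q(s)$. The right-hand sides are all positive, and at least one instance is strict because $q\ne p$. Hence

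$$\prod_s p(s)^{p(s)}\;=\;\prod_s p(s)^{q(s)}\;<\;\prod_s q(s)^{q(s)}\,e^{\,p(s)-q(s)}\;=\;\prod_s q(s)^{q(s)},$$

where the exponentials cancel because $p$ and $q$ both sum to 1. Taking $-\log$ of the two ends gives $H(p)>H(q)$. ∎

The comparison uses irrelevance only in the middle equality of (2), and that use cannot be avoided. For example, let $A$ and $B$ be parentless binary variables whose values each have probability $1/2$. Let their common effect $C$ be certainly 0 when $A=B$, and equally likely to be 0 or 1 otherwise. The product gives two states probability $1/4$ and four states probability $1/8$, so its entropy is $\log\sqrt{32}$. The uniform distribution on these six states also satisfies specification, and has the greater entropy $\log 6$. It escapes (2) by shifting probability between the states of $C$'s parents, which irrelevance forbids.⁶

> ⁶ Examples of this kind are well known: see [Dalkey 1988] and [Hunter 1989].

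## 4 CONCLUSION

Causal irrelevance fixes the probability of every parent state. The specification then fixes the exponent with which each specifier enters $\prod_s p(s)^{q(s)}$, so this product is the same for all admissible $q$. One elementary inequality turns that fact into the maximum entropy property, uniqueness included. Williamson's proposition therefore needs no multipliers, no conditional entropies, no theory of conditional independence and no separate argument for zero specifiers.

## BIBLIOGRAPHY

[Cover & Thomas 2006] T. M. Cover & J. A. Thomas: *Elements of Information Theory*, second edition, Wiley.

[Dalkey 1988] N. C. Dalkey: 'Models vs. inductive inference for dealing with probabilistic knowledge', in *Uncertainty in Artificial Intelligence 2*, Elsevier. arXiv:1304.3083.

[Dalkey 1992] N. C. Dalkey: 'Entropy and belief networks', *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*, 55–58. arXiv:1303.5398.

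[Hunter 1989] D. Hunter: 'Causality and maximum entropy updating', *International Journal of Approximate Reasoning* 3.

[Lewis 1959] P. M. Lewis II: 'Approximating probability distributions to reduce storage requirements', *Information and Control* 2, 214–225.

[Lukasiewicz 2000] T. Lukasiewicz: 'Credal networks under maximum entropy', *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3873.

[Steele 2004] J. M. Steele: *The Cauchy–Schwarz Master Class*, Cambridge University Press.

[Strimmer 2026] K. Strimmer: 'From physics to statistics: a simple route to exponential families via maximum entropy'. arXiv:2604.22752.

[Williamson 2001] J. Williamson: 'Foundations for Bayesian networks', in D. Corfield & J. Williamson (eds), *Foundations of Bayesianism*, Kluwer.

[Williamson 2005] J. Williamson: *Bayesian Nets and Causality: Philosophical and Computational Foundations*, Oxford University Press.
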